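# Sharp limits of localized retrieval in a Hebbian network with a Mexican-hat type interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitazono, Omori and Okada showed that an Ising network whose Hebbian couplings are multiplied by $1+k\cos\theta$ can recall a pattern on a movable part of a ring. We determine how narrow this part can be made, in the thermodynamic limit with a finite number $p$ of unbiased random patterns. Our lower bounds hold for every antiferromagnetic interaction and external field.

First, a stable nonuniform state that retrieves $n<p$ patterns requires $kn>1$. Measured by its population vector, it is at least as wide as an arc of half-width $a_n$, where $\sin^2a_n=(1+k)/(k(n+1))$. For $k\le 3n+2$, states that retrieve the logical AND of $n$ patterns approach this bound at low temperature.

Second, we treat all stable states, including arbitrary mixtures. Suppose that $a\to0$, $p\to\infty$, and all but a vanishing fraction of the activity lies in an arc of half-width $a$. Then the firing rate and the temperature (in units of the Hebbian coupling) are at most $2^{-(1-o(1))\min(p,\kappa/a^2)}$, where $\kappa=(1+k)/k$. Line attractors attain this exponent, up to powers of $a$.

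**Keywords:** localized retrieval, line attractor, mixed state, sparse activity, stability inequality

## 1. Introduction

Attractor networks hold information in two ways. Isolated fixed points, as in the Hopfield model [1], encode which item is present. A ring of neutrally stable bumps [2, 3] encodes a continuous variable. A network can do both if it recalls a stored pattern inside a movable window.

Motivated by sparse and local activity in the inferior temporal cortex, Kitazono *et al.* [4] obtained such localized retrieval in a solvable Ising model. They considered states with at most one retrieved pattern. They observed that lowering the external field narrows the window, and found numerically that a second stored pattern reduces the stable region. Manda *et al.* [5] varied the firing rate of the patterns in this model. In related networks, Roudi and Treves [6] computed the connectivity range at which uniform retrieval becomes unstable, and Koroutchev and Korutcheva [7] produced bumps by constraining the activity. Centonze [8] studied bump size under global inhibition in a model storing spatial charts. However, to our knowledge, no earlier work bounds the width of all stable states of the model in [4], or identifies the narrowest ones.

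In this study, we answer this question for unbiased patterns, with the thermodynamic limit taken at finite $p$.

Theorem 1 bounds the width in terms of the number $n<p$ of retrieved patterns. For the value $k=1.5$ used in [4] and any $p\ge2$, stable single-pattern retrieval has a population vector no longer than that of a uniform arc of about $131.8^\circ$. No temperature, inhibition or field improves on this. Narrower line attractors exist, but they mix several patterns.

Theorem 2 makes no assumption on $n$. It shows that, for large $p$, narrow activity must be exponentially sparse, and it gives the exact exponent. Let $\beta J_0$ be the inverse temperature in units of the Hebbian coupling. For large $\beta J_0$, the smallest arc that can hold almost all the activity has half-width about

$$\sqrt{\frac{1+k}{k\log_2(\beta J_0)}}$$

when $p\ge(1+\delta)\log_2(\beta J_0)$. When $p\le(1-\delta)\log_2(\beta J_0)$, the half-width can be a negative power of $\beta J_0$. We prove Theorem 2 for a class of kernels containing that of [4].

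Several ingredients have precedents. Mixed states go back to Amit *et al.* [9], and Kimoto and Okada [10] studied AND states in a network without spatial structure. For $n=1$, our width condition reduces to Amari's stability condition for a bump [2]. Testing a second variation with the modulus of a gradient is a device of Sternberg and Zumbrun [11]. We also use standard level-one and entropy estimates on the discrete cube [12, 13].

## 2. Model

Neuron $i$ sits at angle $\theta_i=2\pi i/N-\pi$ and has state $S_i=\pm1$. The Hamiltonian is

$$H=-\frac12\sum_{i,j}J_{ij}S_iS_j-h\sum_iS_i,\qquad J_{ij}=\frac{J_0}{N}K(\theta_i-\theta_j)\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu-\frac gN. \tag{1}$$

The $\xi_i^\mu$ are independent uniform signs. We allow any $J_0>0$, any real $g$ and $h$, and any inverse temperature $0<\beta<\infty$. The kernel is fixed and has the form

$$K(\theta)=\sum_{l=0}^dk_l\cos l\theta,\qquad k_0,k_1>0,\quad k_l\ge0. \tag{2}$$

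We put $\kappa=K(0)/|K''(0)|$. The model of [4] has the *cosine kernel* $K=1+k\cos\theta$, for which $\kappa=(1+k)/k$.

As in [4], we take $N\to\infty$ at fixed $p$, before any other limit. A macroscopic state is then the firing probability $s(\theta,\xi)$ of a neuron at angle $\theta$ with pattern bits $\xi\in\{-1,1\}^p$. We call $s$ *nonuniform* if it depends on $\theta$. A prime denotes $\partial/\partial\theta$.

Let $\mathrm E$ be the uniform average over $(\theta,\xi)$, and write $\mathrm E[X;A]=\mathrm E[X\mathbf 1_A]$. The firing rate and the average over firing neurons are

$$\rho=\mathrm Es,\qquad \langle X\rangle=\mathrm E[sX]/\rho .$$

We use two measures of localization.

- The population vector has length $R=|\langle e^{i\theta}\rangle|$. Activity spread evenly over an arc of half-width $a$ has $R=\sin a/a$.
- A state is *$(a,\varepsilon)$-localized* if some arc of half-width $a$ contains a fraction at least $1-\varepsilon$ of the firing neurons.

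## 3. Statistical-Mechanical Analysis

### 3.1 Free Energy and Second Variation

In this subsection, we express the stability criterion in terms of $s$. Let $q(\theta)\in\mathbb R^{2d+1}$ have entries $\sqrt{k_0}$, $\sqrt{k_l}\cos l\theta$ and $\sqrt{k_l}\sin l\theta$ for $1\le l\le d$. Then $q(\theta)\cdot q(\vartheta)=K(\theta-\vartheta)$ and $|q'|^2=|K''(0)|$. Define

$$\Phi=(\xi^1q(\theta),\dots,\xi^pq(\theta)),\qquad M=(M^1,\dots,M^p)=\mathrm E[s\Phi],\qquad m=2\rho-1.$$

For the cosine kernel, $2M^\mu=(m_0^\mu,\sqrt k\,m_{\rm c}^\mu,\sqrt k\,m_{\rm s}^\mu)$ in the notation of [4]. Pattern $\mu$ is *retrieved* if $M^\mu\ne0$.

The free energy per neuron is

$$F[s]=-2J_0|M|^2+\frac g2m^2-hm+\frac1\beta\mathrm E[s\ln s+(1-s)\ln(1-s)].$$

With $\sigma(t)=1/(1+e^{-t})$, its stationary states satisfy

$$s=\sigma(\gamma(U-b)),\qquad U=M\cdot\Phi,\qquad \gamma=4\beta J_0,\qquad b=\frac{gm-h}{2J_0}. \tag{3}$$

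In particular, a stationary state does not depend on the bits of unretrieved patterns.

Put $\chi=\gamma s(1-s)$. The second variation in a bounded direction $v(\theta,\xi)$ is $4J_0\mathcal H(v)$, where

$$\mathcal H(v)=\mathrm E[v^2/\chi]+\frac g{J_0}(\mathrm Ev)^2-|\mathrm E[v\Phi]|^2. \tag{4}$$

We call a stationary state *stable* if $\mathcal H\ge0$. The order-parameter free energy of [4] is the minimum of $F$ at fixed $(m,M)$. Stability is therefore equivalent to the Hessian matrix of [4] having no negative eigenvalue, and every local minimum is stable.

A nonuniform stable state is a *line attractor* if the null space of $\mathcal H$ is spanned by $s'$. Its rotations then form a nondegenerate circle of local minima.

### 3.2 Stability Inequality

In this subsection, we derive a necessary condition for stability that contains neither $g$ nor $h$.

Let $s$ be stationary and put $W=\mathrm E[s'\Phi]$. Since $U$ is obtained from $s$ by convolution in $\theta$, we have $U'=W\cdot\Phi$. Differentiating Eq. (3) gives

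$$s'=\chi\,W\cdot\Phi,\qquad \mathrm E[s'^2/\chi]=|W|^2. \tag{5}$$

**Lemma 1.** *Let $s$ be stable. If a function $\eta(\theta,\xi)$ satisfies $|\eta|\le1$ and $\mathrm E[\eta|s'|]=0$, then*

$$\bigl|\mathrm E[\eta|s'|\Phi]\bigr|\le|W|.$$

*Proof.* Take $v=\eta|s'|$ in Eq. (4). Then $\mathrm Ev=0$, and $\mathrm E[v^2/\chi]\le|W|^2$ by Eq. (5). ∎

The basic choice is $\eta=\xi^\mu$ for an unretrieved pattern. It widens the bump among neurons with $\xi^\mu=1$ and narrows it among the others. The total activity is unchanged, so the antiferromagnetic interaction cannot oppose this perturbation.

### 3.3 Conjunction States

In this subsection, we construct the states that attain our bounds. For $1\le n\le p$ and $0<a\le\pi/2$, put

$$Z=\sum_{\mu\le n}\xi^\mu,\qquad s_0=\mathbf 1\{Z=n,\ |\theta|<a\},\qquad \rho_0=\frac{2^{-n}a}{\pi},\qquad u_a(\theta)=\frac1{2a}\int_{-a}^aK(\theta-\vartheta)\,d\vartheta .$$

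Thus $s_0$ is the AND of $n$ patterns, restricted to an arc. For $\delta>0$, consider the following conditions.

- **(C1)** $\dfrac{u_a(\theta)-u_a(a)}{\cos\theta-\cos a}\ge\delta$ for all $\theta\neq\pm a$.
- **(C2)** $z\,u_a(\theta)\le n\,u_a(a)-\delta$ for all $\theta$ and all $-n\le z\le n-2$.
- **(C3)** Either $n=p$, or $K(0)+K(2a)\le(1-\delta)\,n\,(K(0)-K(2a))$.

**Proposition 1.** *Given $K$ and $\delta,\varepsilon>0$, there is a constant $C$ with the following property. Suppose that (C1)–(C3) hold, $\beta J_0\ge C2^nn/a^3$, and $g\ge CnJ_0$. Then, for some $h$, there is a stable nonuniform state $s$ that retrieves exactly the patterns $1,\dots,n$ and satisfies $\mathrm E|s-s_0|\le\varepsilon\rho_0$. If $n\ge2$ or $p=1$, it is a line attractor.*

*Proof.* It suffices to prove the conclusion eventually along any sequence of parameters satisfying (C1)–(C3) with

$$\Lambda=\gamma\rho_0a^2/n\to\infty,\qquad g/(nJ_0)\to\infty .$$

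Put $\Gamma=\gamma\rho_0n$, so that $\Gamma a^2=\Lambda n^2$.

*Existence.* Let $\mathcal B$ be the compact convex set of even trigonometric polynomials $u$ of degree at most $d$ with $\|u-u_a\|_\infty\le\Lambda^{-1/2}/n$. The quotient in (C1) is a divided difference of a polynomial in $\cos\theta$ of degree at most $d$. It therefore changes by $o(1)$, uniformly, when $u_a$ is replaced by $u\in\mathcal B$. Eventually (C1) and (C2) hold throughout $\mathcal B$ with $\delta/2$ in place of $\delta$. Define

$$s_u=\sigma\bigl(\gamma\rho_0(Zu(\theta)-nu(a))\bigr).$$

On $\{Z<n\}$, condition (C2) gives

$$n\gamma s_u\le\frac{\pi\Lambda n^22^n}{a^3}\exp\Bigl(-\frac{\delta\Lambda n}{2a^2}\Bigr)=o(1). \tag{6}$$

On $\{Z=n\}$, put $t=\Gamma a(|\theta|-a)$. Condition (C1) and the bound $|\cos\theta-\cos a|\ge\frac a5\bigl||\theta|-a\bigr|$ give

$$|s_u-s_0|\le e^{-\delta|t|/10},\qquad s_u(1-s_u)\le e^{-\delta|t|/10}. \tag{7}$$

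Together these yield $\mathrm E|s_u-s_0|=O(\rho_0/(\Lambda n^2))$.

Define a continuous map by

$$(\mathcal Tu)(\vartheta)=\rho_0^{-1}\mathrm E[K(\vartheta-\theta)(Z/n)s_u].$$

Its values are even trigonometric polynomials of degree at most $d$. Replacing $s_u$ by $s_0$ gives $u_a$, so $\|\mathcal Tu-u_a\|_\infty=O(1/(\Lambda n^2))$. Thus $\mathcal T$ eventually maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point $u$.

For $s=s_u$, symmetry in the first $n$ bits gives $U=\rho_0Zu$. We choose $h$ so that $b=\rho_0nu(a)$, and Eq. (3) holds. This state does not depend on $\xi^\mu$ for $\mu>n$, and $\mathrm E[s\xi^\mu]=(1+o(1))\rho_0$ for $\mu\le n$. It therefore retrieves exactly the first $n$ patterns.

*A dual form.* For $Y=(Y^1,\dots,Y^p)$ with $Y^\mu\in\mathbb R^{2d+1}$, define

$$\mathcal C(Y)=\min_{\tau\in\mathbb R}\Bigl\{\mathrm E[\chi(Y\cdot\Phi-\tau)^2]+\frac{J_0}g\tau^2\Bigr\}.$$

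This quadratic form has matrix

$$\mathrm E[\chi\Phi\Phi^{\mathsf T}]-\frac{\mathrm E[\chi\Phi]\,\mathrm E[\chi\Phi]^{\mathsf T}}{\mathrm E\chi+J_0/g}.$$

By Eq. (5) and $\mathrm Es'=0$, the vector $W\ne0$ is an eigenvector with eigenvalue exactly $1$. Its minimizing $\tau$ is $0$.

For $V=\mathrm E[v\Phi]$, we have $|V|^2=\mathrm E[v(V\cdot\Phi-\tau)]+\tau\,\mathrm Ev$. The Cauchy–Schwarz inequality gives

$$|V|^4\le(\mathcal H(v)+|V|^2)\,\mathcal C(V). \tag{8}$$

Hence $s$ is stable if the largest eigenvalue of $\mathcal C$ is $1$. Suppose that this eigenvalue is also simple. Then $\mathcal H(v)=0$ with $v\neq0$ forces $V$ to be a nonzero multiple of $W$, and equality in Eq. (8) forces $v\propto\chi W\cdot\Phi=s'$. In that case $s$ is a line attractor.

*The spectrum.* Let $\omega$ be the even measure $2^{-n}\chi\,d\theta/2\pi$, with $\chi$ evaluated on $\{Z=n\}$. We have

$$\Gamma(u(\theta)-u(a))=\frac{u'(a)}a\,t+O\Bigl(\frac{t^2}{\Gamma a^2}\Bigr),\qquad -u'(a)=(1+o(1))\frac{K(0)-K(2a)}{2a},$$

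and $|u'(a)|/a$ is bounded above and away from zero. Dominated convergence, using Eq. (7), gives

$$\int d\omega=(1+o(1))\,\omega_0,\qquad \omega_0=\frac2{n(K(0)-K(2a))},\qquad n\int(|\theta|-a)^2d\omega=O\bigl((\Gamma a^2)^{-2}\bigr). \tag{9}$$

Let $|Y|=1$ and $y=n^{-1/2}\sum_{\mu\le n}Y^\mu$. The contribution of $\{Z=n\}$ to $\mathcal C(Y)$ is minimized at some $|\tau|\le\sqrt{nK(0)}$. At this $\tau$, the contribution of $\{Z<n\}$ is $o(1)$ by Eq. (6), and $J_0\tau^2/g=o(1)$. Therefore

$$\mathcal C(Y)=n\min_\tau\int(y\cdot q-\tau)^2d\omega+\sum_{\mu>n}\int(Y^\mu\cdot q)^2d\omega+o(1).$$

The vectors $q_\pm=(q(a)\pm q(-a))/2$ are orthogonal, with $|q_\pm|^2=(K(0)\pm K(2a))/2$. By Eq. (9), replacing $q(\theta)$ by $q_++q_-\operatorname{sgn}\theta$ is a change of size $o(1)$ in $L^2(n\omega)$. Hence $\mathcal C$ differs by $o(1)$ in operator norm from

$$n\omega_0(y\cdot q_-)^2+\omega_0\sum_{\mu>n}\bigl[(Y^\mu\cdot q_-)^2+(Y^\mu\cdot q_+)^2\bigr].$$

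The first term gives one eigenvalue $1$. Each $\mu>n$ gives an eigenvalue $1/n$ and an eigenvalue $\omega_0|q_+|^2\le1-\delta$, by (C3). All other eigenvalues vanish.

If $n\ge2$ or $p=1$, Weyl's inequality shows that the second largest eigenvalue of $\mathcal C$ is eventually below $1$. The exact eigenvalue $1$ is thus the largest, and it is simple.

If $n=1<p$, the same argument puts the $(p+1)$th largest eigenvalue below $1$. Here $W=(W^1,0,\dots,0)$, and Eq. (5) gives $\mathrm E[\chi qq^{\mathsf T}]W^1=W^1$. Placing $W^1$ in any one of the $p$ blocks therefore gives an eigenvector with eigenvalue exactly $1$. The largest eigenvalue is again $1$. ∎

In the last case the Hessian has $p$ zero modes, and we claim only that it is positive semidefinite.

## 4. Results

### 4.1 Width and Number of Retrieved Patterns

In this subsection, we take the cosine kernel. For $kn>1$, define $a_n\in(0,\pi/2)$ by

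$$\sin^2a_n=\frac{1+k}{k(n+1)},\qquad\text{equivalently}\qquad 1+k\cos^2a_n=kn\sin^2a_n. \tag{10}$$

**Theorem 1.** *Let $K=1+k\cos\theta$ and $1\le n<p$.*

*(i) For any $\beta,J_0,g,h$, if a stable nonuniform state retrieves exactly $n$ patterns, then $kn>1$ and*

$$R\le\frac{\sin a_n}{a_n}.$$

*(ii) Let $1/n<k\le3n+2$ and $\varepsilon>0$. For all sufficiently large $\beta J_0$ and $g/J_0$, and a suitable $h$, there is such a state with $R\ge\sin a_n/a_n-\varepsilon$. If $n\ge2$, the same network has at least $2^n\binom pn$ distinct line attractors with this property.*

We first prove an elementary inequality. For $kn>1$, write

$$a=a_n,\quad c=\cos a,\quad r=\frac{\sin a}a,\quad \lambda=\frac{r-c}{k(n+1)c\sin a}>0,\quad \Theta=\lambda kn\sin a .$$

**Lemma 2.** *For $0\le\alpha\le\pi$ and $|y|\le1$,*

$$r\alpha-(y+\Theta)\sin\alpha+\lambda(1+kcy\cos\alpha)_+\ge0 .$$

*Proof.* First, suppose that $\sin\alpha\ge\lambda kc\cos\alpha$. After replacing the positive part by its argument, the expression is nonincreasing in $y$. It is therefore at least

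$$\Psi(\alpha)=r\alpha-(1+\Theta)\sin\alpha+\lambda(1+kc\cos\alpha).$$

Equation (10) and the choice of $\lambda$ give $\Psi(a)=\Psi'(a)=0$ and $\Psi''(a)=\sin a+\lambda>0$. The function $\Psi''=(1+\Theta)\sin\alpha-\lambda kc\cos\alpha$ changes sign once on $[0,\pi]$, from negative to positive, at some $\alpha_*<a$. Convexity gives $\Psi\ge0$ on $[\alpha_*,\pi]$. Concavity and $\Psi(0)>0$ give $\Psi\ge0$ on $[0,\alpha_*]$.

Second, suppose that $\sin\alpha<\lambda kc\cos\alpha$. Then $\cos\alpha>0$, and

$$\lambda(1+kcy\cos\alpha)_+=\lambda kc\cos\alpha\Bigl(y+\frac1{kc\cos\alpha}\Bigr)_+\ge\Bigl(y+\frac1{kc}\Bigr)\sin\alpha .$$

The expression is thus at least $(r+1/(kc)-\Theta)\sin\alpha$. Since $kn/(n+1)=kc^2+1/(n+1)$, we have

$$kc(\Theta-r)=kc\,[c(r-c)-r]+\frac{r-c}{n+1}\le1,$$

so this lower bound is nonnegative. ∎

*Proof of Theorem 1.* (i) Rotate the state so that $\langle e^{i\theta}\rangle=R$. By Eq. (3), each function $s(\cdot,\xi)$ is either constant or a strictly increasing function of $\cos(\theta-\phi)$ for some $\phi=\phi(\xi)$. For a level $t$ strictly between its minimum and maximum, the set $\{s>t\}$ is an arc with center $\phi$ and half-width $\alpha=\alpha(\xi,t)\in(0,\pi)$.

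Integrating over these levels only, define

$$[\![X]\!]=\frac{2^{-p}}\pi\sum_\xi\int X\,dt .$$

Decomposing $s$ into its level sets gives

$$\rho\ge[\![\alpha]\!],\qquad R\rho=[\![\cos\phi\sin\alpha]\!],\qquad \mathrm E[|s'|\psi(\theta)]=\tfrac12[\![\psi(\phi+\alpha)+\psi(\phi-\alpha)]\!] \tag{11}$$

for every bounded $\psi$. Likewise, $|W^\mu|=\sqrt k\,\bigl|[\![\xi^\mu e^{i\phi}\sin\alpha]\!]\bigr|$. At most $n$ blocks of $W$ are nonzero, so

$$|W|\le\sqrt{kn}\,[\![\sin\alpha]\!]. \tag{12}$$

We may assume that pattern $p$ is unretrieved. Lemma 1 with $\eta=\xi^p$ gives $[\![1]\!]=\mathrm E|s'|\le|W|$. Since $\alpha$ is strictly monotone in $t$, we have $[\![\sin\alpha]\!]<[\![1]\!]$. Equation (12) now gives $kn>1$.

Next, apply Lemma 1 with $\eta=\xi^p\mathbf 1\{1+kc\cos\theta>0\}$. Take the scalar product of the $p$th block with $(1,\sqrt k\,c,0)$, whose length is $\sqrt{kn}\sin a$. This gives

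$$\mathrm E[|s'|(1+kc\cos\theta)_+]\le kn\sin a\,[\![\sin\alpha]\!].$$

By Eq. (11) and convexity of the positive part,

$$\lambda[\![(1+kc\cos\phi\cos\alpha)_+]\!]\le\Theta[\![\sin\alpha]\!].$$

Integrating Lemma 2 with $y=\cos\phi$ therefore gives $[\![\cos\phi\sin\alpha]\!]\le r[\![\alpha]\!]$. Hence $R\rho\le r\rho$.

(ii) Here $u_a=1+B\cos\theta$ with $B=k\sin a/a\le k$, so the quotient in (C1) equals $B$. Condition (C2) holds for some $\delta>0$ provided that

$$B(1-\cos a)<2,\qquad nB(1-\cos a)<2(1+B).$$

At $a=a_n$, both follow from Eq. (10) and $k\le3n+2$:

$$B(1-\cos a)=\frac{1+k}{n+1}\,\frac{\tan(a/2)}a\le\frac6\pi,\qquad nB(1-\cos a)<\frac Bk(1+k)\le1+B .$$

They persist for $a$ slightly larger than $a_n$, where (C3) also holds for some $\delta>0$. Proposition 1 then gives states with $R$ arbitrarily close to $\sin a_n/a_n$.

Finally, $F$ is invariant under permutations and sign changes of the pattern bits. These produce $2^n\binom pn$ circles, distinguished by the rotation-invariant vector $\mathrm E[s\xi]$. ∎

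For $n=1$, the limiting full width is $2a_1=\arccos(-1/k)$. At $k=1.5$ it is about $131.8^\circ$, and $R<0.794$.

For $k\le1$ and $p\ge2$, no nonuniform single-pattern state is stable. Nevertheless, line attractors exist for every $k>0$ once $p$ is large. Choosing $n$ to maximize $2^n\binom pn$ gives at least $3^p/(p+1)$ of them, at sufficiently low temperature and suitable $g$ and $h$.

### 4.2 Width, Sparseness and Temperature

In this subsection, we allow any kernel of the form (2) and any stable state. Such a state may overlap with all the stored patterns, with unequal strengths and at different positions.

**Theorem 2.** *Fix $K$ and $\delta\in(0,1)$, and write $n_*=\min(p,\kappa/a^2)$.*

*(i) There is $\varepsilon>0$ such that, if $a\le\varepsilon$ and $p\ge1/\varepsilon$, every stable $(a,\varepsilon)$-localized state satisfies*

$$\rho\le2^{-(1-\delta)n_*}\qquad\text{and}\qquad\beta J_0\ge2^{(1-\delta)n_*},$$

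*whatever the values of $g$ and $h$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $C$ such that, if $a\le1/C$, $p\geq1$ and $\beta J_0\ge Ca^{-3}2^{(1+\delta)n_*}$, then for suitable $g$ and $h$ there is an $(a,\varepsilon)$-localized line attractor with*

$$\rho\ge C^{-1}a\,2^{-(1+\delta)n_*}.$$

*Proof of (i).* Consider any sequence of stable $(a,\varepsilon)$-localized states with $a,\varepsilon\to0$ and $p\to\infty$. It suffices to prove that both bounds hold eventually.

Replacing $a$ by $\max(a,\sqrt{\kappa/p})$ preserves localization and $n_*$. We may thus assume $n_*=\kappa/a^2\le p$. We rotate the arc to $A=[-a,a]$. The main claim is

$$\liminf a^2\ln(1/\rho)\ge\kappa\ln2. \tag{13}$$

*Step 1: preliminary estimates.* For a unit vector $y\in\mathbb R^p$, the sub-Gaussian bound for independent signs gives $\mathrm E\,e^{(y\cdot\xi)^2/4}\le\sqrt2$. Since $s\le1$, Jensen's inequality gives $\langle(y\cdot\xi)^2\rangle\le4\ln(2/\rho)$. By Cauchy–Schwarz, every real function $\psi$ satisfies

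$$|\langle\xi\psi\rangle|^2\le4\ln(2/\rho)\,\langle\psi^2\rangle. \tag{14}$$

Because $W^\mu=-\rho\langle\xi^\mu q'\rangle$, we obtain $|W|^2\le4|K''(0)|\rho^2\ln(2/\rho)$. Localization gives

$$\mathrm E|s'|\ge|\mathrm E[s'\sin\theta]|=|\mathrm E[s\cos\theta]|\ge\rho/2,$$

while Eq. (5) gives $(\mathrm E|s'|)^2\le\mathrm E\chi\,|W|^2\le\gamma\rho|W|^2$. Therefore

$$16|K''(0)|\,\gamma\rho\ln(2/\rho)\ge1 .$$

Consequently, Eq. (13) implies both bounds in (i).

To prove Eq. (13), we may assume $\rho\ge e^{-B/a^2}$ for a constant $B>0$. Define

$$x=\langle\xi\rangle,\qquad w(\vartheta)=\langle\xi K(\vartheta-\theta)\rangle,$$

so that $U(\theta,\xi)=\rho\,\xi\cdot w(\theta)$ and $|w_\mu|\le K(0)$. By Eq. (14), the norms $|x|$, $|w|$ and $|w''|$ are uniformly $O(1/a)$.

For smooth $\psi(\theta)$, localization gives $\langle(\psi-\psi(0))^2\rangle\to0$. Applying Eq. (14) to $\psi-\psi(0)$ yields

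$$\frac{|W|}\rho=\sqrt{|K''(0)|}\,|x|+o(1/a),\qquad \sup_{\theta\in A}|w(\theta)-K(0)x|=o(1/a). \tag{15}$$

*Step 2: stability requires a large total overlap.* Choose $\mu$ minimizing $|x_\mu|$, and call the minimum $x_*$. Put

$$T_\pm=\mathrm E\bigl[|s'|;\ |\theta|\le2a,\ \xi^\mu=\pm1\bigr],\qquad T=\min(T_+,T_-).$$

Let $\zeta$ be the odd piecewise linear function that rises from $0$ to $1$ on $[0,a]$, returns to $0$ on $[a,2a]$, and vanishes beyond. Integration by parts gives

$$T_\pm\ge\mathrm E[s\zeta';\ \xi^\mu=\pm1]\ge\frac\rho a\Bigl(\frac{1-x_*}2-2\varepsilon\Bigr).$$

If $T>0$, apply Lemma 1 with $\eta=\xi^\mu(T/T_{\xi^\mu})\mathbf 1\{|\theta|\le2a\}$. Projecting the $\mu$th block on $q(0)$ gives $|W|\ge2T(\sqrt{K(0)}-o(1))$. This is also true when $T=0$. By Eq. (15),

$$a|x|\ge\sqrt\kappa\,(1-x_*)-o(1). \tag{16}$$

*Step 3: a small increase of the threshold removes almost all activity in $A$.* The vector

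$$z(\theta)=\tfrac12[w(\theta+3a)+w(\theta-3a)]-w(\theta)$$

has norm $O(a)$. By Hoeffding's inequality, there is a constant $C_0>0$ such that the event $\xi\cdot z(\theta)<-C_0$ has probability at most $e^{-2B/a^2}=o(\rho)$ under $\mathrm E$.

Define $\tilde s=\sigma(\gamma(U-b-C_0\rho))$. Outside that event, $\tilde s(\theta,\xi)\le\max_\pm s(\theta\pm3a,\xi)$. The arcs $A\pm3a$ lie outside $A$, so

$$\mathrm E[\tilde s;\ \theta\in A]=o(\rho). \tag{17}$$

*Step 4: the overlap is carried by almost frozen bits.* Fix $\lambda>0$. Given $(\theta,\xi)$, call bit $\mu$ *wrong* if $\xi^\mu w_\mu(\theta)<0$. Flip each wrong bit independently with probability $\lambda a^2|w_\mu(\theta)|$, and call the result $\hat\xi$.

If $\xi$ is uniform, the law of $\hat\xi$ has density

$$D(\theta,\xi)=\prod_\mu(1+\lambda a^2w_\mu\xi^\mu)\le e^{\lambda a^2w\cdot\xi}$$

with respect to the uniform law. Its norm satisfies

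$$\bigl(\mathrm ED^{1/a^2}\bigr)^{a^2}\le\exp\bigl(\tfrac12\lambda^2a^2\sup|w|^2\bigr)=O(1).$$

Hölder's inequality, Eq. (17) and $\rho^{-a^2}\le e^B$ now give

$$\mathrm E[\tilde s(\theta,\hat\xi);\ \theta\in A]=\mathrm E[D\tilde s;\ \theta\in A]\le O(1)\,\mathrm E[\tilde s;\ \theta\in A]^{1-a^2}=o(\rho), \tag{18}$$

where the first average includes the random flips.

Let $G=w\cdot(\hat\xi-\xi)$ and $X=\sum_{\mu\text{ wrong}}w_\mu^2$. Given $(\theta,\xi)$, the gain $G$ has mean $2\lambda a^2X$, and its variance is at most $2K(0)$ times its mean. Put $C_1=\max(2C_0,16K(0))$. If $2\lambda a^2X\ge C_1$, Chebyshev's inequality gives $G\ge C_0$ with probability at least $1/2$.

Whenever $G\ge C_0$, we have $\tilde s(\theta,\hat\xi)\ge s(\theta,\xi)$. Equation (18) therefore implies

$$\mathrm E\bigl[s;\ \theta\in A,\ a^2X\ge C_1/(2\lambda)\bigr]=o(\rho).$$

Since $\lambda$ is arbitrary and $C_1$ does not depend on it, $a^2X\to0$ in probability under $\langle\cdot\rangle$.

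The quantity $\sqrt X$ is a $1$-Lipschitz function of $w$. By Eq. (15), $a^2\sum_\mu x_\mu^2\mathbf 1\{\xi^\mu x_\mu<0\}$ also tends to zero in probability. It is bounded by $a^2|x|^2=O(1)$, so its mean tends to zero. Thus

$$a^2\sum_\mu x_\mu^2(1-|x_\mu|)\to0. \tag{19}$$

*Step 5: counting the frozen bits.* Pass to a subsequence on which $x_*$ converges. If its limit is zero, Eq. (16) gives $a^2|x|^2\ge\kappa-o(1)$. If its limit is positive, Eq. (19) gives

$$p-|x|^2\le2x_*^{-2}\sum_\mu x_\mu^2(1-|x_\mu|)=o(a^{-2}),$$

and the same conclusion follows from $p\ge\kappa/a^2$.

For fixed $t\in(0,1)$, Eq. (19) shows that the coordinates with $|x_\mu|\le1-t$ contribute $o(a^{-2})$ to $|x|^2$. Hence at least $(\kappa-o(1))/a^2$ coordinates have $|x_\mu|>1-t$.

The law of $\xi$ among firing neurons has density at most $1/\rho$ with respect to the uniform law. Subadditivity of entropy gives

$$\ln\frac1\rho\ge\sum_\mu I(|x_\mu|),\qquad I(y)=\frac{1+y}2\ln(1+y)+\frac{1-y}2\ln(1-y).$$

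Therefore $\liminf a^2\ln(1/\rho)\ge\kappa I(1-t)$. Letting $t\to0$ proves Eq. (13). ∎

*Proof of (ii).* Take $n=\min(p,\lceil(1+\delta/2)\kappa/a^2\rceil)$. For small $a$, we have $n\le3\kappa/a^2$, and either $n\ge2$ or $p=1$. We check (C1)–(C3) with a margin depending only on $K$ and $\delta$.

As $a\to0$, the quotient in (C1) converges uniformly to $(K(0)-K(\theta))/(1-\cos\theta)\ge k_1$.

It suffices to check (C2) at the two endpoints. For $z=-n$, we use $u_a(a)+u_a(\theta)\to K(0)+K(\theta)\ge2k_0$. This also settles $n=1$. For $z=n-2\ge0$, note that the Fourier coefficients $k_l\sin(la)/(la)$ of $u_a$ lie in $[0,k_l]$ for small $a$. Hence

$$nu_a(a)-(n-2)u_a(\theta)\ge2u_a(0)-\tfrac12na^2|K''(0)|\ge\tfrac12K(0)-o(1).$$

Condition (C3) follows from $(K(0)+K(2a))/(K(0)-K(2a))=(1+o(1))\kappa/a^2$.

Finally, $n\le(1+\delta/2)n_*+1$, so $2^nn=O(2^{(1+\delta)n_*})$. Proposition 1, applied with $\varepsilon/2$, gives an $(a,\varepsilon)$-localized line attractor with $\rho\ge\rho_0/2$. ∎

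### 4.3 Role of the Number of Stored Patterns

In this subsection, we optimize over $g$, $h$ and all stable states at a given temperature. Put $L=\log_2(\beta J_0)$. Let $a_{\min}$ be the infimum of the $a$ for which some choice of $g$ and $h$ admits a stable $(a,\varepsilon)$-localized state.

**Corollary 1.** *Fix $K$ and $\delta\in(0,1)$. For each sufficiently small $\varepsilon>0$ and all sufficiently large $L$,*

$$(1-\delta)\frac\kappa L\le a_{\min}^2\le(1+\delta)\frac\kappa L\qquad\text{if }p\ge(1+\delta)L,$$

$$a_{\min}\le(\beta J_0)^{-\delta/4}\qquad\text{if }p\le(1-\delta)L .$$

*Proof.* Let $p\ge(1+\delta)L$. If $a^2=(1-\delta)\kappa/L$, then $n_*\ge(1+\delta)L$. Theorem 2(i), with $\delta/3$ in place of $\delta$, excludes a stable $(a,\varepsilon)$-localized state, and hence any narrower one. If $a^2=(1+\delta)\kappa/L$, then $n_*\le L/(1+\delta)$, and Theorem 2(ii) with $\delta/2$ supplies such a state.

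For $p\le(1-\delta)L$, apply Theorem 2(ii) with $\delta/8$ and $a=2^{-\delta L/4}$. ∎

For single-pattern states, Kitazono *et al.* found that stability distinguishes $p=1$ from $p\ge2$. When all states are admitted, the attainable width changes from a power of the temperature to an inverse square root of its logarithm at $p\approx\log_2(\beta J_0)$.

## 5. Conclusion

We have determined how far localized retrieval can be sharpened in the network of Kitazono *et al.* An unretrieved pattern can deform the bump without changing the total activity, and global inhibition cannot prevent this. For the cosine kernel, the resulting width bound holds at every temperature and is sharp for $1/n<k\le3n+2$. We have not determined the optimum for larger $k$.

For every kernel of the form (2), confining almost all activity to a small half-width $a$ requires the firing neurons to nearly agree on about $\kappa/a^2$ pattern bits, provided that many patterns are stored. Each such bit halves the firing rate and the admissible temperature, to leading exponential order. Conjunction states attain this exponent. In this model, sparseness is therefore a consequence of locality.

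These results concern unbiased patterns, with $N\to\infty$ taken first. Biased patterns and a number of patterns proportional to $N$ are not covered.
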